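# Network Compression with Decoder-Only Memory: The Minimax Redundancy at Every Error Probability

Claude

*Autonomous unpublished manuscript*

*Abstract*—A relay that has stored traffic from one server can use it to decode shorter descriptions of packets from a second server with similar statistics. Beirami and Fekri modeled this by two parametric sources whose unknown parameters differ by a Gaussian vector, and gave an upper bound on the minimax redundancy of almost lossless coding. We determine this redundancy to within an additive constant. The constant is uniform in the sequence length $n$, the memory length $m$, the eigenvalues of the covariance, and the error probability $p_e\in[0,1]$. We treat unifilar finite-state sources whose transition probabilities lie in fixed polytopes bounded away from zero, with a covariance that is zero or within a constant factor of a matrix independent of the parameter. The error constraint is imposed for each parameter of the compressed source, and the decoder may use its memory to parse codewords. The earlier bound turns out to be tight, up to a constant, only in a window that we identify. For identical memoryless sources and $n^{-1/2}\le p_e\le 1/2$, we also find the redundancy when the encoder shares the memory. For fixed $p_e$, sharing saves a number of bits of order $\sqrt{nm/(n+m)}$, with an explicit coefficient.

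## I. INTRODUCTION

Mirror servers, sensors and caches often produce data with nearly the same statistics without communicating with each other. Their packets are short, so a universal compressor spends a noticeable part of each codeword on describing the source. A node that has forwarded earlier traffic already knows much of this description. The difficulty is that the encoder has not seen that traffic.

Beirami and Fekri [1] formalized this as distributed network compression with correlated parameters (DNC-CP). Their main result [1, Theorem 5] bounds the minimax redundancy with decoder-only memory by $\hat R+\mathcal F+O(1/n+1/m)$, where

$$\hat R=\sup_\phi\frac12\log\left|\Big(1+\frac nm\Big)I_d+n\Gamma(\phi)\mathcal I(\phi)\right|,\qquad \mathcal F=\frac d2\log\Big(1+\frac2d\ln\frac1{p_e}\Big). \tag{1}$$

Here $d$ is the number of parameters, $\Gamma$ is the covariance of the difference between the two parameter vectors, and $\mathcal I$ is the Fisher information. The term $\mathcal F$ is presented as the price of the encoders not communicating. No matching converse is given, and the construction of a code is left open.

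In this paper, we replace the bound by an equality. For the finite-state sources and covariances of Section III, the minimax redundancy is

$$-p_e\,nh_*+\frac12\sum_{i=1}^d\log^+\min\left\{n,\ \frac1{np_e^2},\ \Big(1+\frac nm+n\gamma_i\Big)\ln\max\Big\{n,\frac1{p_e}\Big\}\right\}+O(1),$$

where $h_*$ is the smallest entropy rate in the family and the $\gamma_i$ are the eigenvalues of a reference covariance. The remainder is bounded uniformly in $n$, $m$, $p_e$ and the $\gamma_i$, and the code is explicit. We also characterize the codelength away from the worst parameter. For identical memoryless sources and $n^{-1/2}\le p_e\le1/2$, we compute the actual price of not communicating.

Section II describes the setup and earlier work, and Section III fixes the definitions. Section IV states the results, which Section V compares with (1) and illustrates by examples. Section VI concludes, and the Appendix contains the proofs of the main results.

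## II. PROBLEM SETUP AND RELATED WORK

A source $S_1$ with parameter $\theta$ has sent a sequence $y^m$ through a node $M$, which has stored it. A source $S_2$ with parameter $\phi$ now sends $x^n$ to $M$. Neither parameter is known. Given the parameters, the two sequences are independent. Thus, unlike in the Slepian–Wolf problem [4], the memory helps only through what it reveals about $\phi$.

Without memory or errors, the redundancy is $\frac d2\log n+O(1)$ [5], [6]. The bound (1) first appeared for identical sources in [2], with a proof sketch based on ellipsoids in the parameter space. The later paper [3] uses a different correlation model and evaluates the strictly lossless strategies. It also shows that, without memory, an error probability $O(1/n)$ saves only $O(1)$ bits. We are not aware of a published converse matching (1).

Variable-length coding with errors is well understood for a known source. Following Han [7], Koga and Yamamoto [8] showed that discarding sequences multiplies the rate by $1-p_e$. Kostina, Polyanskiy and Verdú [9] found a further saving of order $\sqrt n$, obtained by discarding the least likely sequences. Sakai and Tan [10] extended this to side information at both ends. Kuzuoka and Watanabe [11] gave one-shot bounds for decoder-only side information by allocating error probabilities to individual sequences. These results concern a known joint law. Here the error constraint must hold for every $\phi$, and we will see that this removes the $\sqrt n$ saving unless the encoder has the memory.

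Our codes combine known ideas: two-part coding [5], modulo binning [13], discarding [8], and conditioning on a sufficient statistic as in the theory of similar tests [14]. The main new work is in the converse. It uses a small tilt of the source that approximately biases it by codelength, and a change of measure that makes the memory uninformative within boxes of suitable size.

## III. NOTATIONS AND DEFINITIONS

Logarithms are in base 2, $\log^+t=\max\{0,\log t\}$, and $1/0=\infty$. We write $x,y$ for $x^n,y^m$.

*Sources.* Fix an alphabet $\mathcal A$ of size $k\ge2$ and a strongly connected automaton with states $\mathcal S$, initial state $s_1$, and transitions $s_{t+1}=\nu(s_t,x_t)$. A parameter $\lambda$ consists of a distribution $\lambda(\cdot|s)$ on $\mathcal A$ for each state, and

$$\mu_\lambda(x)=\prod_t\lambda(x_t|s_t).$$

This includes memoryless sources and Markov sources of any fixed order. The parameters lie in an affine space of dimension $d=|\mathcal S|(k-1)$, which we identify isometrically with $\mathbb R^d$.

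The parameter set is $\Theta=\prod_s\Theta_s$, where each $\Theta_s$ is a full-dimensional convex polytope in the open probability simplex. For example, one may require all transition probabilities to be at least some $\beta\in(0,1/k)$. Let $H_n(\lambda)$ be the block entropy and $h(\lambda)$ the entropy rate. Put $h_*=\min_\Theta h>0$, and let $\mathcal Z$ be the set of minimizers.

*Correlation.* As in [1], $\theta$ follows Jeffreys' prior $w_J$ on $\Theta$, and $\phi$ given $\theta$ is Gaussian with mean $\theta$ and covariance $\Gamma(\theta)$. We evaluate codes conditionally on the parameter $\phi\in\Theta$ of the compressed source. Thus, under $P_\phi$, we have $X\sim\mu_\phi$ and, independently, $Y\sim\mu_\theta$, where $\theta\in\Theta$ has density

$$w(\theta|\phi)\propto w_J(\theta)\,|\Gamma(\theta)|^{-1/2}\exp\Big(-\tfrac12(\phi-\theta)^{\mathsf T}\Gamma(\theta)^{-1}(\phi-\theta)\Big).$$

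We assume that, for some positive definite $\Gamma_0$ and a constant $\kappa\ge1$,

$$\kappa^{-1}\Gamma_0\preceq\Gamma(\theta)\preceq\kappa\Gamma_0\qquad\text{for all }\theta\in\Theta. \tag{2}$$

We also allow $\Gamma=\Gamma_0=0$, meaning $\theta=\phi$. Condition (2) covers every fixed continuous positive definite $\Gamma(\cdot)$ together with all its multiples. It also covers every constant positive definite matrix, however ill-conditioned. We use orthonormal coordinates in which $\Gamma_0=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$.

*Codes.* A DUCompMD code (memory at the decoder) has an encoder $x\mapsto c(x)\in\{0,1\}^*$ with length $l(x)$. For each $y$, the decoder has a prefix-free set $\mathcal C_y$ and a map $D_y:\mathcal C_y\to\mathcal A^n$. The pair $(x,y)$ is *correct* if $c(x)\in\mathcal C_y$ and $D_y(c(x))=x$. Otherwise it is an error. By Kraft's inequality,

$$\sum_{x:\ (x,y)\text{ correct}}2^{-l(x)}\le1\qquad\text{for every }y. \tag{3}$$

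In a DUCompME code, the encoder also sees $y$, and (3) holds with $l(x,y)$. The strategy UComp is the case $m=0$.

A code is *admissible* if $P_\phi(\text{error})\le p_e$ for all $\phi\in\Theta$. For each strategy, the minimax redundancy is

$$\bar R^{p_e}=\inf_{\text{admissible codes}}\ \sup_{\phi\in\Theta}\big(\mathbf E_\phi l-H_n(\phi)\big).$$

The parsing rule and the error criterion are left implicit in [1]. We let the decoder parse with the help of $y$, as in [12] and in the scheme sketched in [2]. Requiring one prefix-free set for all $y$, as in [11], is a different problem.

Finally, for $n\ge3$ and $n^{-1/2}\le\rho\le1$, define

$$\sigma_i^2=\frac1n+\frac1m+\gamma_i,\qquad L=\ln\max\Big\{n,\frac1{p_e}\Big\},$$

$$b_i=\min\{\rho,\sigma_i\sqrt L\},\qquad R(\rho)=\sum_{i=1}^d\log(\sqrt n\,b_i).$$

Since $L\ge1$, we have $0\le R(\rho)\le\frac d2\log n$. The positive constants $c,C,K$, and those in $O(\cdot)$, depend only on the automaton, $\Theta$ and $\kappa$, unless stated otherwise.

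## IV. MAIN RESULTS

All results in this section assume the model of Section III. Their proofs are in the Appendix.

### A. Memory at the Decoder

*1) Minimax redundancy:* The following is our main result.

**Theorem 1** *For all $n\ge3$, $m\ge0$, $p_e\in[0,1]$ and $\Gamma$ satisfying (2),*

$$\bar R^{p_e}_{\mathrm{DUCompMD}}(n,m,\Gamma)=-p_e\,nh_*+\frac12\sum_{i=1}^d\log^+\min\Big\{n,\ \frac1{np_e^2},\ n\sigma_i^2L\Big\}+O(1).$$

The three entries of the minimum correspond to three ways of describing coordinate $i$ of the parameter. The encoder can send it in full. It can assume that the source is close to one of least entropy, since elsewhere discarding saves more than enough. Or it can send a residue and rely on the memory. Each coordinate uses the cheapest option.

*2) Codelength throughout the parameter set:* When $np_e$ is large, the supremum in Theorem 1 is governed by parameters near $\mathcal Z$. The next theorem describes the other parameters as well. Let

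$$R^*=R(1)=\frac12\sum_{i=1}^d\log\min\{n,\ n\sigma_i^2L\}.$$

**Theorem 2** *Under the assumptions of Theorem 1, the following hold for DUCompMD.*

*(a) There is an admissible code such that, for every $\phi\in\Theta$,*

$$\mathbf E_\phi l\le(1-p_e)\big(H_n(\phi)+R^*\big)+C.$$

*(b) Let $B$ be a coordinate cube of side $\zeta\in(0,1]$ whose concentric double lies in $\Theta$. Every admissible code satisfies, with $C_\zeta$ depending also on $\zeta$,*

$$\frac1{|B|}\int_B\Big[\mathbf E_\phi l-(1-p_e)\big(H_n(\phi)+R^*\big)\Big]d\phi\ge-C_\zeta.$$

*(c) Every admissible code satisfies $\mathbf E_\phi l\ge(1-p_e)H_n(\phi)-C$ at every $\phi\in\Theta$ whose distance from the boundary is at least $K/n$.*

By (c), the $\sqrt n$ saving available for a known source cannot be obtained at even one fixed interior parameter.

### B. Memory at Both Ends

For a memoryless source, let $V(\phi)$ be the variance of $-\log\phi(X_1)$, and put $V_*=\min_{\mathcal Z}V$. This is positive, because the uniform distribution does not minimize entropy. With $\Phi$ the standard normal distribution function, let

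$$f(p)=\frac1{\sqrt{2\pi}}\,e^{-\Phi^{-1}(p)^2/2}.$$

**Theorem 3** *Suppose that the sources are memoryless, $\Gamma=0$, $m\ge1$ and $n^{-1/2}\le p_e\le1/2$. Then*

$$\bar R^{p_e}_{\mathrm{DUCompME}}(n,m,0)=-p_e\,nh_*-f(p_e)\sqrt{V_*\frac{nm}{n+m}}+O(1).$$

*Consequently,*

$$\bar R^{p_e}_{\mathrm{DUCompMD}}(n,m,0)-\bar R^{p_e}_{\mathrm{DUCompME}}(n,m,0)=f(p_e)\sqrt{V_*\frac{nm}{n+m}}+O(1).$$

## V. DISCUSSION ON THE RESULTS

We first compare Theorem 1 with (1). We then revisit the two examples of [1] and give a third, which concerns condition (2).

### A. Comparison with the Earlier Bound

**Corollary 4** *Under the assumptions of Theorem 1, let $m\ge1$, $p_e>0$ and $G=\hat R+\mathcal F-\bar R^{p_e}_{\mathrm{DUCompMD}}$. Then*

$$G=\frac12\sum_i\log^+\Big(\sigma_i^2\ln\frac1{p_e}\Big)+O(1)\quad\text{if }p_e\le\frac1n,$$

$$G\ge\frac12p_e\,nh_*-C\quad\text{if }p_e\ge\frac1n.$$

*Proof:* The eigenvalues of $\mathcal I$ are bounded above and away from zero on $\Theta$. Hence (2) gives $\hat R=\frac12\sum_i\log(n\sigma_i^2)+O(1)$. Also $\mathcal F=\frac d2\log L_0+O(1)$, where $L_0=1+\ln(1/p_e)$. If $p_e\le1/n$, then $L\le L_0\le2L$ and $n\le1/(np_e^2)$, which gives the first claim. Otherwise $L\le L_0(1+\ln(np_e))$, so $G\ge p_enh_*-\frac d2\log(1+\ln(np_e))-C$. ∎

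Thus, up to a constant, Theorem 1 is never weaker than (1). It is stronger by an unbounded amount unless both $np_e$ and $\max_i\sigma_i^2\ln(1/p_e)$ stay bounded. Within that window it supplies the converse, but it neither confirms nor improves the additive constant in (1).

### B. Example 1: Identical Source Parameters

Let $\Gamma=0$ and $m\ge n$, and fix $p_e\in(0,1/2]$. Then (1) is bounded in $n$. However, Theorem 2 shows that the optimal length exceeds $(1-p_e)H_n$ by

$$(1-p_e)\frac d2\log\log n+O(1)$$

on average over a cube, however long the memory is. The reason is that the error budget is worth order $n$ bits per unit of probability when it is spent on discarding. Only about $1/n$ of it should be left for binning errors.

For memoryless sources, Theorem 3 shows that the price of not communicating is of order $\sqrt n$, so $\mathcal F$ does not measure it in this regime. An encoder that sees $y$ can recognize unusually expensive sequences and discard those. This recovers the fraction $\sqrt{m/(n+m)}$ of the saving in [9].

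### C. Example 2: Covariance Proportional to the Inverse Fisher Information

Let $\Gamma=\mathcal I^{-1}/\alpha$, so that $\Gamma_0=I_d/\alpha$, and let $p_e\le1/n$. By Theorem 1, decoder-only memory saves

$$\frac d2\log^+\frac{\min\{n,m,\alpha\}}{\ln(1/p_e)}+O(1)$$

bits over UComp. The saving is large exactly when all of $n$, $m$ and $\alpha$ are large compared with $\ln(1/p_e)$.

### D. Example 3: A Rotating Covariance

If (2) is dropped and $\Gamma$ may depend on $n$, then (1) can fail in its leading term. Consider ternary memoryless sources, so that $d=2$. Let $\Theta$ contain the disc of radius $2r_0$ about a point $o$. Let $\mathbf v(\theta)$ be the unit vector with angle $2\pi|\theta-o|^2/r_0^2$.

**Proposition 5** *For $\Gamma(\theta)=\mathbf v(\theta)\mathbf v(\theta)^{\mathsf T}+I_2/n$, $m=n$ and $p_e=n^{-3}$,*

$$\bar R^{p_e}_{\mathrm{DUCompMD}}=\log n+O(1),\qquad\text{whereas}\qquad\hat R+\mathcal F=\tfrac12\log n+\log\log n+O(1).$$

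*Here the constants depend on $\Theta$ and $r_0$.*

The memory locates $\phi$ near a line, but the encoder does not know which line. The mechanism resembles Orlitsky's league problem [15].

## VI. CONCLUSION

Under the assumptions of Section III, we determined the minimax redundancy of DNC-CP with decoder-only memory to within a constant, for every error probability. We also gave a code that attains it to this accuracy. We did not identify the constant, which depends on the dimension and on $\Theta$. Parameters on the boundary of the simplex, general covariances violating (2), and the extension of Theorem 3 to correlated or Markov sources are not covered.

## APPENDIX

For bounded $n$, all quantities in the theorems are bounded. We therefore assume that $n$ exceeds a suitable constant, which may depend on $\zeta$ where $\zeta$ appears.

### A. Preliminaries

Let $N_{s,a}$ count the occurrences of the letter $a$ in state $s$, and let $N_s=\sum_aN_{s,a}$. The estimate $\hat\lambda(x)$ has entries $N_{s,a}/N_s$, with a uniform row if $N_s=0$. Write

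$$\imath_\lambda(x)=-\log\mu_\lambda(x),\qquad\hat\imath(x)=\imath_{\hat\lambda(x)}(x),\qquad\Delta(\lambda)=\mathrm{dist}(\lambda,\mathcal Z).$$

Let $\beta>0$ be the smallest transition probability in $\Theta$.

**Lemma 1** *The following hold uniformly over $\lambda,\lambda'\in\Theta$ and all sequence lengths $n\ge1$.*

*(a) There is a function $\psi_\lambda$ with $|\psi_\lambda|\le C$ and $\sum_a\lambda(a|s)\psi_\lambda(s,a)=0$ such that $\imath_\lambda(x)=nh(\lambda)+\Psi_\lambda(x)+O(1)$, where $\Psi_\lambda(x)=\sum_t\psi_\lambda(s_t,x_t)$.*

*(b) $\mu_\lambda(|\hat\lambda-\lambda|>t)\le Ce^{-cnt^2}$ for $t>0$.*

*(c) $0\le\imath_\lambda(x)-\hat\imath(x)\le Cn|\hat\lambda(x)-\lambda|^2$.*

*(d) $\sum_x\mu_{\lambda'}(x)^2/\mu_\lambda(x)\le\exp(Cn|\lambda'-\lambda|^2)$.*

*(e) For $0\le\tau\le c$, the parameter $\lambda^\tau(a|s)=\lambda(a|s)(1+\tau\psi_\lambda(s,a))$ satisfies*

$$\mu_{\lambda^\tau}(x)/\mu_\lambda(x)\ge1+\tau\Psi_\lambda(x)-Cn\tau^2.$$

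*(f) The set $\mathcal Z$ is finite, and $c\Delta(\lambda)\le h(\lambda)-h_*\le C\Delta(\lambda)$.*

In particular, $H_n(\lambda)$ and $\mathbf E_\lambda\hat\imath$ both equal $nh(\lambda)+O(1)$.

*Proof:* The state chain is irreducible. Its stationary law $\pi_\lambda$ is smooth in $\lambda$ and bounded away from zero on $\Theta$. For a function $F(s,a)$ with stationary mean $\bar F$, the Poisson equation gives a function $g$ such that

$$F(s,a)-\bar F+g(\nu(s,a))-g(s)$$

has mean zero under $\lambda(\cdot|s)$ for every $s$. By compactness, we can take $|g|\le C\max|F|$. Choosing $F=-\log\lambda(a|s)$ and telescoping proves (a).

Choose $F$ to be the indicator of a state $s$. Azuma's inequality shows that $N_s\ge\pi_\lambda(s)n/2$ except with probability $Ce^{-cn}$. Applying it also to the martingales $N_{s,a}-\lambda(a|s)N_s$ proves (b), since $|\hat\lambda-\lambda|$ is bounded.

The difference in (c) is $\sum_sN_sD(\hat\lambda(\cdot|s)\|\lambda(\cdot|s))$, and each divergence is at most a constant times the $\chi^2$ divergence. For (d), sum over the letters from last to first. Each sum contributes a factor of at most $1+|\lambda'-\lambda|^2/\beta$. For (e), use $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, followed by $e^t\ge1+t$.

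The upper bound in (f) holds because $h$ is smooth. For the lower bound we use the policy-improvement identity [17]. Fix $z\in\mathcal Z$, let $g$ be the function used for (a) at $z$, and set

$$G_s(q)=\sum_aq(a)\big[-\log q(a)+g(\nu(s,a))\big]-g(s)-h_*.$$

Then $G_s(z(\cdot|s))=0$, and stationarity gives

$$h(\lambda)-h_*=\sum_s\pi_\lambda(s)\,G_s(\lambda(\cdot|s)).$$

Changing one row of $z$ shows that $G_s\ge0$ on $\Theta_s$.

Write $q=\sum_j\alpha_jq_j$ as a convex combination of the vertices of $\Theta_s$, with $\alpha_1$ the largest weight. Strong concavity of entropy gives

$$G_s(q)\ge\alpha_1G_s(q_1)+c\,\alpha_1(1-\alpha_1).$$

If $G_s(q_1)>0$, this is bounded away from zero. Otherwise it is at least $c|q-q_1|$. Hence $G_s$ vanishes only at vertices and is at least a constant times the distance to its zero set. The set $\mathcal Z$ is the product of these zero sets, and (f) follows. ∎

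For $\Gamma_0\ne0$, write $\|v\|^2=\sum_iv_i^2/\gamma_i$ and $Z_\phi(t)=\int_{\Theta-\phi}e^{-t\|v\|^2}dv$.

**Lemma 2** *For $\theta,\phi\in\Theta$ and $t>0$,*

$$w(\theta|\phi)\ge\frac{c\,e^{-\kappa\|\theta-\phi\|^2/2}}{Z_\phi(1/(2\kappa))},\qquad P_\phi(|\theta_i-\phi_i|>t)\le Ce^{-ct^2/\gamma_i}.$$

*Proof:* Both $w_J$ and $|\Gamma(\theta)|/|\Gamma_0|$ are bounded above and away from zero. Hence (2) gives the first bound, and also

$$w(\theta|\phi)\le Ce^{-\|\theta-\phi\|^2/(2\kappa)}/Z_\phi(\kappa/2).$$

The set $\Theta-\phi$ is convex and contains $0$. Scaling therefore gives $Z_\phi(t)\le(t'/t)^{d/2}Z_\phi(t')$ for $t\le t'$. It follows that $\mathbf E_\phi e^{\|\theta-\phi\|^2/(4\kappa)}\le C$, and Markov's inequality finishes the proof. ∎

### B. Achievability

**Lemma 3** *For $n^{-1/2}\le\rho\le1$, there is an admissible DUCompMD code such that, for all $\phi\in\Theta$,*

$$\mathbf E_\phi l\le(1-p_e)\big(nh(\phi)+R(\rho)\big)+C+C\log\big(1+\Delta(\phi)/\rho\big).$$

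*Proof:* We first construct a base code. Put $j_i=\lfloor\sqrt n\,\hat\lambda_i(x)\rfloor$, and let $\tilde\lambda$ be the Euclidean projection of $j/\sqrt n$ onto $\Theta$. For a constant $A>4$, the encoder sends the following fields.

1. A point $z\in\mathcal Z$ nearest to $\hat\lambda(x)$, using a fixed number of bits.
2. In unary, the least integer $r\ge0$ with $|\hat\lambda(x)-z|\le2^r\rho$.
3. For each $i$ with $\sigma_i\sqrt L\ge\rho$, the integer $j_i$. Given $(z,r)$, it has at most $C2^r\rho\sqrt n$ possible values, and a fixed-length index is used.
4. For each remaining $i$, the residue of $j_i$ modulo $\lceil A\sigma_i\sqrt{nL}\rceil$, again with fixed length.
5. The Shannon codeword of $x$ for $\mu_{\tilde\lambda}$.

In field 4, the decoder selects the member of the residue class nearest to $\sqrt n\,\hat\lambda_i(y)$. Given $y$, the fields are parsed in order, so the accepted strings form a prefix-free set.

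Since $\sigma_i\sqrt{nL}\ge1$, the selection is right whenever $|\hat\lambda_i(x)-\hat\lambda_i(y)|\le A\sigma_i\sqrt L/4$. Split this difference at $\phi_i$ and $\theta_i$. By Lemmas 1(b) and 2, the condition fails with probability at most $Ce^{-cA^2L}$. For a large constant $A$, the base code thus errs with probability at most

$$\eta=e^{-L}=\min\{p_e,1/n\}.$$

If $p_e=0$ or $m=0$, field 4 is empty and there are no errors.

The base length satisfies $l_0\le\imath_{\tilde\lambda}(x)+R(\rho)+(d+1)r+C$. Projection onto $\Theta$ is a contraction, so $|\tilde\lambda-\hat\lambda|\le2|\hat\lambda-\phi|+\sqrt{d/n}$. Lemma 1(b),(c) then gives $\mathbf E_\phi\imath_{\tilde\lambda}\le nh(\phi)+C$. Since $\mathbf E_\phi|\hat\lambda-\phi|\le C\rho$, Jensen's inequality gives $\mathbf E_\phi r\le C+\log(1+\Delta(\phi)/\rho)$. Hence

$$\mathbf E_\phi l_0\le nh(\phi)+R(\rho)+C+C\log\big(1+\Delta(\phi)/\rho\big). \tag{4}$$

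Also $\hat\imath\le l_0\le Cn$.

Now group the sequences into classes $T$ with equal counts $(N_{s,a})$. Both $\mu_\phi$ and $l_0$ are constant on each class. Discard the first $\lfloor(p_e-\eta)|T|\rfloor$ members of each class by sending the bit 0. For every other sequence, send 1 followed by its base codeword.

The error probability is at most $p_e$. Rounding costs at most $Cn(n+1)^{k|\mathcal S|}(1-\beta)^n\le C$ bits in expectation. Hence $\mathbf E_\phi l\le(1-p_e+\eta)\mathbf E_\phi l_0+C$. Since $\eta\,\mathbf E_\phi l_0\le C$, the lemma follows from (4). ∎

### C. Converse

Fix an admissible DUCompMD code, and define

$$\mathcal D=\{x:l(x)<\hat\imath(x)-\log n\},\qquad\mathcal E=\{X\notin\mathcal D,\ \text{error}\},$$

$$u(\lambda)=p_e+\frac1n-\mu_\lambda(\mathcal D).$$

We think of $\mathcal D$ as the discarded sequences, and of $u$ as the error budget left for binning.

For $x\in\mathcal D$, we have $\mu_\lambda(x)\le2^{-\hat\imath(x)}\le2^{-l(x)}/n$. Since $X$ and $Y$ are independent under $P_\lambda$, (3) gives $P_\lambda(X\in\mathcal D,\text{ correct})\le1/n$. Therefore

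$$0\le P_\lambda(\mathcal E)\le u(\lambda)\qquad\text{for all }\lambda\in\Theta. \tag{5}$$

**Lemma 4** *Let $\phi\in\Theta$ be at distance at least $K/n$ from the boundary, and let $0\le R\le\frac d2\log n$. Put $\Lambda(x)=(\hat\imath(x)+R-l(x))^+\mathbf 1\{x\notin\mathcal D\}$. Then $\Lambda\le(d+1)\log n$, and*

$$\mathbf E_\phi l\ge(1-p_e)\big(nh(\phi)+R\big)+\frac{nh_*}2u(\phi)-\mathbf E_\phi\Lambda-C. \tag{6}$$

*Proof:* The bound on $\Lambda$ follows from the definition of $\mathcal D$. Write $h=h(\phi)$ and take $\tau=2/(nh)$. Then $\phi^\tau\in\Theta$ if $K$ is large. By Lemma 1(a),(c),(e), for every $x$,

$$\hat\imath(x)\le nh+\Psi_\phi(x)+C\le\frac{nh}2\Big(1+\frac{\mu_{\phi^\tau}(x)}{\mu_\phi(x)}\Big)+C.$$

Multiply by $\mu_\phi(x)$, sum over $\mathcal D$, and use $u(\phi^\tau)\ge0$. This gives

$$\mathbf E_\phi[\hat\imath\,\mathbf 1_{\mathcal D}]\le p_e\,nh-\frac{nh}2u(\phi)+C.$$

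Outside $\mathcal D$, we have $l\ge\hat\imath+R-\Lambda$. Moreover, $\mathbf E_\phi\hat\imath\ge nh-C$ and $\mu_\phi(\mathcal D^c)\ge1-p_e-1/n$. Combining these bounds proves (6). ∎

**Lemma 5** *Let $n^{-1/2}\le\rho\le1$ and $\zeta\in(0,1]$. Let $B$ be a coordinate cube of side $\zeta\rho$ whose concentric double lies in $\Theta$. Then*

$$\frac1{|B|}\int_B\big[\mathbf E_\phi l-(1-p_e)nh(\phi)\big]d\phi\ge(1-p_e)R(\rho)-C_\zeta.$$

*Proof:* For large $n$, Lemma 4 applies throughout $B$. Take $R=R(\rho)$, and let bars denote averages over $B$. It suffices to prove

$$\overline{\mathbf E_\phi\Lambda}\le\frac{nh_*}2\,\bar u+C_\zeta. \tag{7}$$

Since $\Lambda$ depends only on $X$, we may compute its mean using any memory we choose.

*Step 1: an auxiliary memory.* Let $\delta\le\zeta$ be a small constant, fixed in Step 3. Partition $B$ into congruent boxes whose $i$th side lies between $\delta b_i/2$ and $\delta b_i$.

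Let $\phi_0$ be the center of $B$, and put $\Omega=\Theta-\phi_0$. Let $U$ have density

$$q(v)=\frac{e^{-\kappa\|v\|^2}\mathbf 1\{v\in\Omega/2\}}{Z'},$$

where $Z'$ normalizes. If $\Gamma=0$, take $U=0$. Since the double of $B$ lies in $\Theta$, convexity gives $B+\Omega/2\subseteq\Theta$.

Define a law $\mathsf Q$ as follows. Choose a box $J$ uniformly, and then choose $\phi$ and $\phi_2$ independently and uniformly in $J$. Draw $U$ independently, and draw $X\sim\mu_\phi$ and $Y\sim\mu_{\phi_2+U}$ independently. Then $\phi$ is uniform on $B$, so $\mathbf E_{\mathsf Q}\Lambda=\overline{\mathbf E_\phi\Lambda}$. Given $J$, the memory $Y$ is independent of $(\phi,X)$.

*Step 2: correct pairs.* Put $\xi=n|\hat\lambda(X)-\phi|^2$, so that $\mathbf E_{\mathsf Q}\xi\le C$. By $\mu_\phi(x)\le2^{-\hat\imath(x)}$ and (3),

$$\begin{aligned}
\mathbf E_{\mathsf Q}\big[2^{\hat\imath+R-l-\xi}\mathbf 1\{\text{correct}\}\,\big|\,J,Y=y\big]
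&\le\sum_{x:\,(x,y)\text{ correct}}\frac{2^{R-l(x)}}{|J|}\int_{\mathbb R^d}2^{-n|\hat\lambda(x)-\phi|^2}d\phi\\
&\le\frac{C\,2^Rn^{-d/2}}{|J|}\le C\delta^{-d}.
\end{aligned}$$

Since $t^+\le\xi+2^{t-\xi}$ for every real $t$, we obtain

$$\mathbf E_{\mathsf Q}\Lambda\le C\delta^{-d}+(d+1)(\log n)\,\mathsf Q(\mathcal E). \tag{8}$$

If $p_e=0$, every pair is correct, because every pair has positive probability. Then (7) follows with $\delta=\zeta$. Assume from now on that $p_e>0$.

*Step 3: errors.* Partition the coordinates into $I_n,I_m,I_\gamma$ according to which of $1/n$, $1/m$, $\gamma_i$ is largest, breaking ties arbitrarily. Let $\phi_1$ agree with $\phi_2$ on $I_n$ and with $\phi$ elsewhere. Then $\phi_1$ is also uniform on $B$.

Write $\phi_2-\phi_1=v_m+v_\gamma$, with the two vectors supported on $I_m$ and $I_\gamma$. Since $b_i^2\le3L\max\{1/n,1/m,\gamma_i\}$,

$$n|\phi-\phi_1|^2+m|v_m|^2+\|v_\gamma\|^2\le3d\delta^2L. \tag{9}$$

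Condition on $(\phi,\phi_2)$ and put $\theta=\phi_1+v_\gamma+U$. This point lies in $\Theta$, because $\phi_1+v_\gamma\in J$. We compare the density of $(X,\theta,Y)$ under $\mathsf Q$,

$$\mu_\phi(x)\,q(\theta-\phi_1-v_\gamma)\,\mu_{\theta+v_m}(y),$$

with its density $\mu_{\phi_1}(x)\,w(\theta|\phi_1)\,\mu_\theta(y)$ under $P_{\phi_1}$.

By the symmetry of $B$, we have $\phi_0-\phi_1\in\Omega$, and hence $\Theta-\phi_1\subseteq2\Omega$. Scaling by $4\kappa$ gives $Z_{\phi_1}(1/(2\kappa))\le(4\kappa)^dZ'$. Lemma 2 and the inequality $\|v_\gamma+U\|^2\le2\|v_\gamma\|^2+2\|U\|^2$ now give

$$\frac{q(U)}{w(\theta|\phi_1)}\le Ce^{\kappa\|v_\gamma\|^2}.$$

If $\Gamma=0$, then $I_\gamma$ is empty, $\theta=\phi_1$ under both laws, and this factor is absent.

Together with Lemma 1(d) and (9), this bounds the second moment of the likelihood ratio under $P_{\phi_1}$ by $Ce^{C\delta^2L}$, with $C$ independent of $\delta$. Fix $\delta$ so that this is at most $Ce^{L/2}$. By Cauchy–Schwarz,

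$$\mathsf Q(\mathcal E\,|\,\phi,\phi_2)^2\le Ce^{L/2}P_{\phi_1}(\mathcal E).$$

Averaging, and using (5) and admissibility, yields

$$\mathsf Q(\mathcal E)\le Ce^{L/4}\sqrt{\min\{p_e,\bar u\}}.$$

If $p_e\le1/n$, this is at most $Cp_e^{1/4}\le Cn^{-1/4}$, so the last term in (8) is bounded. If $p_e>1/n$, that term is at most

$$Cn^{1/4}(\log n)\sqrt{\bar u}\le\frac{nh_*}2\,\bar u+C'n^{-1/2}\log^2n.$$

In both cases, (7) follows. ∎

### D. Proofs of Theorems 1 and 2

*Proof of Theorem 2:* Parts (a) and (b) are Lemmas 3 and 5 with $\rho=1$.

For (c), take $R=0$ in Lemma 4. On correct pairs, use $\Lambda\le2^{\imath_\phi-l}$, whose contribution to the expectation is at most 1 by (3). On $\mathcal E$, use $\Lambda\le\log n$. By (5), $\mathbf E_\phi\Lambda\le1+u(\phi)\log n$. For large $n$, the second term is absorbed by $nh_*u(\phi)/2$ in (6). ∎

*Proof of Theorem 1:* Set

$$\rho=\max\big\{n^{-1/2},\ \min\{1,1/(np_e)\}\big\}.$$

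Since $n\sigma_i^2L\ge1$, the claim is that $\bar R^{p_e}_{\mathrm{DUCompMD}}=-p_enh_*+R(\rho)+O(1)$.

By Lemmas 3 and 1(f), some admissible code has redundancy at $\phi$ at most

$$-p_enh_*+R(\rho)+C+\Big[C\log\big(1+\Delta(\phi)/\rho\big)-c\,p_en\Delta(\phi)\Big].$$

If $\rho=1$, the bracket is bounded above because $\Theta$ is bounded. Otherwise $1/\rho\le np_e$, so the bracket is at most $\sup_{t\ge0}[C\log(1+t)-ct]$. This proves the upper bound.

For the lower bound, fix $z\in\mathcal Z$ and a ball contained in $\Theta$. Shrinking the ball toward $z$ by any factor $t\le1$ keeps it in $\Theta$.

If $p_e\le n^{-1/2}$, take $t=\rho$. The shrunken ball contains a cube as in Lemma 5, with $\zeta$ depending only on $\Theta$. On this cube, $p_enh(\phi)\le p_enh_*+C$, because $p_en\rho\le1$. Also $p_eR(\rho)\le C$. Lemma 5 gives the claim.

If $p_e>n^{-1/2}$, then $R(\rho)=0$. Take $t=C/n$ with $C$ large, and apply Theorem 2(c) at the center of the shrunken ball. There $nh(\phi)=nh_*+O(1)$, which gives the claim. ∎

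### E. Proof of Theorem 3

We use two bounds of Goldstein [16, Proposition 2.2 and Theorem 6.1] on the $L^1$ distance between the distribution function of a centered variable $W$ and that of a normal variable with the same mean and variance.

- If $W=\sum_iW_i$ has independent centered summands, the distance is at most $3\sum_i\mathbf E|W_i|^3/\mathrm{Var}\,W$.
- If $W=\sum_ia_{i,\pi(i)}$, where $\pi$ is a uniform permutation of at least three elements and $(a_{ij})$ has zero row and column sums, the distance is at most $46\sum|a_{ij}|^3/\sum a_{ij}^2$.

The second case includes centered sums sampled without replacement. The $L^1$ distance between distribution functions equals that between quantile functions, and $\int_{1-p}^1\Phi^{-1}=f(p)$. Hence, for bounded summands in either setting,

$$S_p(W):=\int_{1-p}^1F_W^{-1}(t)\,dt=p\,\mathbf EW+f(p)\sqrt{\mathrm{Var}\,W}+O(1). \tag{10}$$

The case of zero variance is trivial. Note that $S_p(W)$ bounds $\mathbf E[W\mathbf 1_F]$ for every event $F$ of probability $p$. Also, $f$ increases on $[0,1/2]$, and $f(p)\le\sqrt p$.

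Write $N=n+m$ and $m_*=nm/N$. Here $\psi_\phi=-\log\phi-h(\phi)$. The function $\sqrt V$ is Lipschitz, being the norm of the smooth vector $(\sqrt{\phi(a)}\,\psi_\phi(a))_a$.

*Converse.* Let $\phi$ be at distance at least $K/n$ from the boundary, and write $h=h(\phi)$. Decompose

$$\imath_\phi(X)=\Big[nh+\frac nN\big(\Psi_\phi(X)+\Psi_\phi(Y)\big)\Big]+W,\qquad W=\frac mN\Psi_\phi(X)-\frac nN\Psi_\phi(Y).$$

Apply Lemma 1(e) to the concatenation of $X$ and $Y$, with $\tau=1/(Nh)$. The bracket is then at most $nh\,dP_{\phi^\tau}/dP_\phi+C$. Its integral over the error event is thus at most $p_enh+C$.

The variable $W$ is centered and has variance $m_*V(\phi)$. By (10), its integral over the error event is at most $f(p_e)\sqrt{m_*V(\phi)}+C$.

Finally, (3) and $t\le2^t$ give $\mathbf E_\phi[(\imath_\phi-l)\mathbf 1\{\text{correct}\}]\le1$. Therefore

$$\mathbf E_\phi l-H_n(\phi)\ge-p_enh(\phi)-f(p_e)\sqrt{m_*V(\phi)}-C.$$

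Choosing $\phi$ within $C/n$ of a point of $\mathcal Z$ at which $V=V_*$ proves the lower bound.

*Achievability.* Use the base code of Lemma 3 designed for no memory and $\rho=n^{-1/2}$. It makes no errors.

Group the pairs $(x,y)$ into classes $T$ according to the empirical distribution $q$ of their concatenation. Within each class, $P_\phi$ is uniform. Discard the $\lfloor p_e|T|\rfloor$ pairs with the largest $\hat\imath(x)$, using a flag bit as before. This rule does not depend on $\phi$, and the code is admissible.

Rounding again costs $O(1)$. Since $\hat\imath\le\imath_\phi$ and $\mathbf E_\phi(\imath_\phi-\hat\imath)\le C$,

$$\mathbf E_\phi[\hat\imath\,\mathbf 1\{\text{discard}\}]\ge\mathbf E_\phi S_{p_e}(\hat\imath\,|\,q)-C\ge\mathbf E_\phi S_{p_e}(\imath_\phi\,|\,q)-C,$$

where $S_{p_e}(\cdot|q)$ is computed from the conditional law given $q$.

Given $q$, the variable $\imath_\phi(X)$ is a sum of $n$ values sampled without replacement from $N$ values. Its variance is $nmV_q/(N-1)\ge m_*V_q$, where $V_q$ is the variance of $\psi_\phi$ under $q$.

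Since $\max_a\psi_\phi(a)^2\le V(\phi)/\beta$, we have $|V_q-V(\phi)|\le C|q-\phi|V(\phi)$. Together with $\mathbf E_\phi|q-\phi|\le C/\sqrt N$, this gives

$$\mathbf E_\phi\sqrt{m_*V_q}\ge\sqrt{m_*V(\phi)}-C.$$

Now (10), (4) and $l_0\ge\hat\imath$ imply

$$\mathbf E_\phi l-H_n(\phi)\le-p_enh(\phi)-f(p_e)\sqrt{m_*V(\phi)}+C+C\log\big(1+\sqrt n\,\Delta(\phi)\big).$$

We have $\sqrt n\le np_e$ and $f(p_e)\sqrt{m_*}\le\sqrt{np_e}$. Hence the right side exceeds the claimed value by at most

$$C+C\log(1+np_e\Delta)+C\sqrt{np_e}\,\Delta-c\,np_e\Delta,\qquad\Delta=\Delta(\phi).$$

This is bounded above, since $\Delta$ is bounded. The second assertion of the theorem follows from Theorem 1, whose sum vanishes when $p_e\ge n^{-1/2}$. ∎

### F. Proof of Proposition 5

The eigenvalues of $\Gamma(\theta)$ are $1+1/n$ and $1/n$, which gives the stated value of $\hat R+\mathcal F$. The upper bound on the redundancy follows by ignoring the memory and using Theorem 1 with $m=0$ and $p_e=0$.

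For the lower bound, take two types $q,q'$ within $r_0/2$ of $o$, possibly equal, and a line through both. Along a segment of this line, the distance from $o$ runs from $r_0/2$ to $r_0$. The angle of $\mathbf v$ then sweeps more than $\pi$, so $\mathbf v(\theta^*)$ is parallel to the line at some point $\theta^*$ of the segment.

For $|\theta-\theta^*|\le n^{-1/2}$, the components of $q-\theta$ and $q'-\theta$ orthogonal to $\mathbf v(\theta)$ are $O(n^{-1/2})$. Since $|\Gamma(\theta)|$ does not depend on $\theta$, both $w(\theta|q)$ and $w(\theta|q')$ are at least $c$ on this disc. The laws of $Y$ under $P_q$ and $P_{q'}$ thus dominate a common measure of mass $c_0/n$, for a constant $c_0>0$.

Call a sequence $x$ *good* if its type $q$ is within $r_0/2$ of $o$ and

$$P_q(\text{error}\,|\,X=x)<\frac{c_0}{2n}.$$

Any two good sequences are both correct for some common $y$. The good sequences therefore have distinct codewords that form a prefix-free set.

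By Stirling's formula, the type class of such a $q$ has $\mu_q$-probability at least $c/n$. The fraction of the class that is not good is thus at most $Cn^2p_e=C/n$. Consequently, for $|\phi-o|\le r_0/4$, the sequence $X$ is good with probability $1-O(1/n)$.

Send a flag followed by $c(x)$ if $x$ is good, and by $x$ uncompressed otherwise. This is a strictly lossless code without memory. For $|\phi-o|\le r_0/4$, its mean length is at most $\mathbf E_\phi l+C$. Apply Theorem 2(b), with $m=0$ and $p_e=0$, to a fixed cube in that disc. It gives $\sup_\phi(\mathbf E_\phi l-H_n(\phi))\ge\log n-C$. ∎
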